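# Deciding Termination of One-Variable Recursive Probabilistic Programs with Division by a Fixed Base

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recursive probabilistic programs in which each function has one unbounded integer variable. The variable can be shifted by constants, divided by a fixed base $k$ with rounding, and tested against thresholds and congruences. Calls are by value and return nothing, and random choices are finite with rational probabilities. First, for such programs without nondeterminism, we show that finiteness of the expected termination time is decidable. A finite expected time can be compared exactly with any rational number, although it may be transcendental. Second, we show that almost-sure termination of the same programs is decidable, including all critical cases. The results are unconditional and rest on the Adamczewski–Faverjon theorem on values of Mahler functions. For a given input, they also hold when multiplication by $k$ replaces division. Finally, we show that adding demonic nondeterminism to programs with halving makes almost-sure termination undecidable.

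## 1. Introduction

*Recursive probabilistic programs.* Randomized divide-and-conquer procedures pass an integer to their recursive calls, halving it in some calls and adjusting it in others. Such a program is infinite-state in two ways: its stack is unbounded, and so is the data in each stack frame.

*Termination questions.* A program terminates *almost surely* if it stops with probability 1, and *boundedly* if its expected number of steps is finite. With two unbounded variables both properties are undecidable, since two-counter machines can be simulated.

*Previous results: Proof rules.* Chatterjee and Fu [1] study recursive programs with integer variables, call-by-value and no return values. They prove that ranking measure functions are sound and complete for bounded termination, and give a sound rule for almost-sure termination. Olmedo et al. [2] give program logics for probabilistic recursion. Majumdar and Sathiyanarayana [3] give complete rules for almost-sure termination of imperative programs. These results do not decide whether a certificate exists.

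*Previous results: Decision procedures.* Exact analysis is available for the following models.

- Recursion over finite data [4, 5]. Without return values, nondeterminism can be allowed as well [6].
- Nonrecursive programs with one counter that changes by constants [7, 8, 9].
- Restricted higher-order recursion schemes [10, 11]. Unrestricted schemes are undecidable at order two [12].

In each of these models the relevant quantities are algebraic numbers.

*Open questions.* The running example of [1] belongs to none of these classes. It combines two recursive calls on $\lfloor n/2\rfloor$ with random increments of $n$. The algorithmic study of such programs is left open in [1], and the existing approach cannot reach them, because their expected times can be transcendental (Example 2). Moreover, almost-sure termination itself can depend on an exact equality between transcendental numbers (Proposition 2).

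*Our results.* We study *$k$-division programs* (Section 2.2). They have one unbounded variable per function, a single base $k$, finite rational randomness, no return values and no nondeterminism. The pattern of recursion is unrestricted.

- *Bounded termination* is decidable, for one input or for all inputs. The expected time from a given input can be computed in a field with decidable order (Theorem 2).
- *Almost-sure termination* is decidable, for one input or for all inputs (Theorem 3).
- *Multiplication.* For a given input, both results hold with multiplication by $k$ in place of division (Theorem 4).
- *Nondeterminism.* With demonic choice and $k=2$, almost-sure termination is undecidable (Theorem 5).

Our algorithms use unbounded searches, and we obtain no complexity bound.

*Technical contributions.* The main step is an exact evaluation of path sums in weighted counter graphs with division (Theorem 1). Divide-and-conquer recurrences are known to give Mahler equations [13]. Here the argument can also increase, so the recurrence has many solutions and its least nonnegative solution may be infinite. We decide finiteness, and identify the least solution by finitely many linear conditions on values of Mahler functions. We then obtain a zero test for these values from the theorem of Adamczewski and Faverjon [14]. For linear relations at a single point, they gave an algorithm in [15]. For almost-sure termination, we show how to detect or exclude every way of escaping to large values of the variable. The longer proofs are in the appendices.

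## 2. Recursive Probabilistic Programs with Division

### 2.1 Basic Notations and Concepts

Fix an integer $k\ge2$. We write $\overline{\mathbb Q}$ for the algebraic numbers, $\rho(A)$ for the spectral radius of $A$, and SCC for strongly connected component. The generating function of a sequence $g$ is $\hat g(z)=\sum_n g(n)z^n$, and its *$j$-th moment* is $\sum_n n^jg(n)$. A *quasi-polynomial* is a polynomial in $n$ whose coefficients are periodic sequences of algebraic numbers.

A set of natural numbers is *automatic* if its base-$k$ expansions form a regular language. Ultimately periodic sets are automatic. First-order statements about addition and given automatic sets are decidable [16].

Consider a finite system $x=Ax+b$ with nonnegative coefficients in a computable subfield of $\mathbb R$ with decidable order. Its least solution in $[0,\infty]$ is computable by Kleene's elimination, with $a^*=1/(1-a)$ for $a<1$ and $a^*=\infty$ otherwise.

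### 2.2 The Syntax

As in [1], a program consists of mutually recursive functions built from assignments, conditionals, loops and calls. Parameters are passed by value. There are no return values or global variables.

In a *$k$-division program*, each function has one integer variable $n$ and any number of variables of finite range. The latter are computed from finite-range variables and samples. Expressions assigned or passed to $n$ have the form

$$e::=c\mid n\mid -e\mid e+r\mid\lfloor e/k\rfloor .$$

Here $c$ is an integer constant, and $r$ is a constant, a finite-range variable or a sample. All distributions have finite support and rational probabilities. Guards are Boolean combinations of $n\ge c$, congruences $n\equiv c \pmod m$ with constant $m$, and tests on finite-range variables. We write `prob(p)` for a coin toss with bias $p$.

**Example 1.** The following is a 2-division program for every rational $p\in[0,1]$.

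```
f(n) { if n ≥ 1 then
         if prob(p) then f(n+1) else f(⌊n/2⌋); f(⌊n/2⌋) fi
       fi }
```

So is the running example of [1, Figure 1], once its demonic choice is replaced by a coin. ∎

### 2.3 The Semantics

We use the stack semantics of [1]. A *stack element* consists of a function, a label and a valuation. Since calls return nothing, a callee and the continuation of its caller evolve independently. A run is therefore the depth-first traversal of a random tree, which we now describe.

**Definition 1 (Counter graphs).** A *counter graph* has a finite set $Q$ of states, a threshold $L\ge1$, and nonnegative $Q\times Q$ matrices $A_{-1},A_0,A_1,B_0,\dots,B_{k-1}$ with algebraic entries. A vertex is a pair $(q,n)$, where $n\ge0$ is its *level*. The vertices in $Q\times[L,\infty)$ are *high*. A high vertex $(p,n)$ has

- an *additive edge* of *effect* $c$ and weight $A_c(p,q)$ to $(q,n+c)$, and
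- a *division edge* of weight $B_{n\bmod k}(p,q)$ to $(q,\lfloor n/k\rfloor)$.

The remaining vertices are *low*. They are finite in number and have level below $L$. They have finitely many outgoing edges, with nonnegative algebraic weights and targets of level at most $L$. Edges of weight zero are absent. ∎

The weight of a path is the product of its edge weights. We write $G(x,y)\in[0,\infty]$ for the total weight of all paths from $x$ to $y$. The nonzero matrix entries define the *control graph* on $Q$. An *additive component* is an SCC of its additive edges that contains an edge. An SCC of the whole control graph is *dividing* if it contains a division edge.

**Definition 2 (Branching systems).** A *branching system* assigns a random list of children to each vertex. At high vertices $(q,n)$, the state $q$ prescribes one of five rules:

- *choice*: one child $(q',n)$, with $q'$ drawn from a rational distribution;
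- *fork*: two children $(q_1,n)$ and $(q_2,n)$;
- *shift*: one child $(q',n+c)$, where $|c|\le1$;
- *division*: one child $(q',\lfloor n/k\rfloor)$, with $q'$ depending on $n\bmod k$;
- *stop*: no child.

Low vertices have arbitrary finite rational distributions on lists of vertices of level at most $L$. ∎

Weighting each edge by the expected number of children turns a branching system into a counter graph. Then $G(x,y)$ is the expected number of nodes labelled $y$ in the tree grown from $x$. Every $k$-division program translates into a branching system in which *marked* nodes correspond to executed statements (Appendix A).

Two operations change only the presentation of a graph. One is raising $L$. The other is *refinement* by an integer $\lambda$ dividing $L$, which renames $(q,\lambda m+s)$ as $((q,s),m)$ for $0\le s<\lambda$. Refinement preserves both definitions, because for $r=m\bmod k$,

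$$\lambda m+s\equiv\lambda r+s \pmod k,\qquad \Big\lfloor\frac{\lambda m+s}{k}\Big\rfloor=\lambda\Big\lfloor\frac mk\Big\rfloor+\Big\lfloor\frac{\lambda r+s}{k}\Big\rfloor .$$

A set of vertices is ultimately periodic (or automatic) if its set of levels is so for each state. We write $\mathrm{Post}^*$ and $\mathrm{Pre}^*$ for forward and backward reachability.

**Lemma 1.** The following hold in every counter graph.

- (a) If $X$ is ultimately periodic, then $\mathrm{Post}^*(X)$ is ultimately periodic and computable.
- (b) It is decidable whether $\mathrm{Pre}^*(y)$ has finitely many vertices with a given state. If so, a bound on their levels is computable.
- (c) $\mathrm{Pre}^*(y)$ is automatic.

By (a), we can refine, raise $L$, and discard all vertices outside $\mathrm{Post}^*(X)$. We call this *trimming to $X$*.

## 3. Termination Questions

Let $T$ be the number of executed statements, and let $\overline T(\mathfrak c)$ be its expectation from the stack element $\mathfrak c$. The program is *almost-surely terminating* from $\mathfrak c$ if $T<\infty$ with probability 1. It is *boundedly terminating* from $\mathfrak c$ if $\overline T(\mathfrak c)<\infty$.

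A set of stack elements is *definable* if it is given by a guard at each label. Examples are a single element and the set of all inputs of a function. We ask whether each termination property holds throughout a definable set.

## 4. Bounded Termination: Finiteness and Exact Values

We first describe the field in which the answers lie, and then compute path sums in it.

### 4.1 Mahler Numbers

A *Mahler vector* is a vector $\Phi$ of Laurent series with computable algebraic coefficients, given with a possibly singular matrix $\mathcal A$ over $\overline{\mathbb Q}(z)$ such that

$$\Phi(z)=\mathcal A(z)\,\Phi(z^k).$$

Its entries are *Mahler series*. They are meromorphic in $|z|<1$. Let $\mathbb F$ be the field generated over $\overline{\mathbb Q}$ by the Laurent coefficients of all Mahler series at algebraic points of this disc. Elements of $\mathbb F$ are represented by expressions in these generators.

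**Proposition 1.** Equality in $\mathbb F$ is decidable, and so is the order on $\mathbb F\cap\mathbb R$.

*Key Proof Ideas.* A nonzero value is recognized numerically. By [14], a zero value is explained by an identity between functions of several variables, and such identities have finite certificates. We run both searches in parallel (Appendix B).

### 4.2 Path Sums and Expected Termination Time

**Theorem 1.** Given a counter graph, an ultimately periodic set $X$ and a vertex $y$, it is decidable whether $G(x,y)<\infty$ for all $x\in X$. For a given vertex $x$, a finite $G(x,y)$ is computable as an element of $\mathbb F$.

*Key Proof Ideas.* We factor additive paths into a descent followed by an ascent, and treat one SCC at a time. In a dividing SCC, finiteness forces inequalities between the rates of ascent and descent. These make the recurrence a contraction at large levels. Its least solution there is the unique one whose generating function has no poles in certain discs (Appendix C).

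**Theorem 2.** Given a $k$-division program and a definable set $X$, it is decidable whether $\overline T(\mathfrak c)<\infty$ for all $\mathfrak c\in X$. For a given $\mathfrak c$, a finite $\overline T(\mathfrak c)$ is computable as an element of $\mathbb F$. In particular, it can be compared exactly with a rational number, or with the expected time of another $k$-division program.

*Proof.* Add a state $d$ to the counter graph of the program. Add edges of weight 1 from each marked $(q,n)$ to $(d,n)$, and from $(d,n+1)$ to $(d,n)$. If $x$ represents $\mathfrak c$, then $\overline T(\mathfrak c)=G(x,(d,0))$. Apply Theorem 1 and Proposition 1. ∎

**Remark 1.** By [1, Lemmas 1 and 2], $\overline T$ is the least ranking measure function with $\epsilon=1$. So Theorem 2 decides whether there is a ranking measure function that is finite on $X$, and it evaluates the optimal one. ∎

**Example 2.** Consider the following program.

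```
n := 1; while prob(1/2) do n := n+1 od; while n ≥ 1 do n := ⌊n/2⌋ od
```

After the first loop, $n\ge m$ with probability $2^{1-m}$ for each $m\ge1$. The expected number of halvings is therefore $\sum_{j\ge0}2^{1-2^j}$. This number is transcendental [17], and hence so is the expected termination time. ∎

## 5. Almost-Sure Termination

**Theorem 3.** Given a $k$-division program and a definable set $X$, it is decidable whether the program terminates almost surely from every $\mathfrak c\in X$.

*Key Proof Ideas.* An infinite tree has an infinite branch. Branches that eventually stay high and stop dividing are handled by an exponential supermartingale and a matching large-deviation bound. For branches that stay high and keep dividing, we either prove nontermination or exclude them by the contraction used for Theorem 1. What remains is a branching process with finitely many types, whose mean matrix is given by Theorem 1 (Appendix D).

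The next result shows that every algorithm for Theorem 3 must decide exact relations between values of Mahler series at several points.

**Proposition 2.** Let $S_1,\dots,S_m$ be automatic sets, let $\alpha_i\in(0,1)$ be rational, and put $\xi_i=\sum_{n\in S_i}\alpha_i^n$. For every nonzero integer polynomial $P$, one can construct a $k$-division program that terminates almost surely iff $P(\xi_1,\dots,\xi_m)\le0$.

*Proof.* Sampling a geometric $n$ and reading its digits gives a coin of bias $b_i=(1-\alpha_i)\xi_i$. Write $P(\xi)=\sum_j a_j\pi_j$, where the $a_j$ are rational and the $\pi_j$ are monomials in the $b_i$. Put $a=\sum_j|a_j|$.

Choose $j$ with probability $|a_j|/a$ and toss the coins of $\pi_j$. If all show heads, succeed exactly when $a_j>0$. Otherwise succeed with probability $\frac12$. The overall success probability is $\frac12+P(\xi)/(2a)$. A function that calls itself twice on success, and returns otherwise, terminates almost surely iff this probability is at most $\frac12$. ∎

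## 6. Multiplication and Nondeterminism

A *$k$-multiplication program* is defined as in Section 2.2, with $k\cdot e$ in place of $\lfloor e/k\rfloor$.

**Theorem 4.** For $k$-multiplication programs and a single initial stack element, the conclusions of Theorems 2 and 3 hold.

*Key Proof Ideas.* Reversing all edges turns multiplication into division and preserves path sums (Appendix E).

Now allow the demonic branch `if ⋆` of [1]. Almost-sure termination is then required under every scheduler.

**Theorem 5.** Almost-sure termination from a given stack element is undecidable for 2-division programs extended with demonic choice.

*Proof.* As in the undecidability proofs of [6], we use probabilistic automata. Given such an automaton over $\{0,1\}$ with rational probabilities, it is undecidable whether some word is accepted with probability above $\frac12$ [18]. Let `s0` sample its initial state and `next` sample a transition. Start the following program with `f(1)`.

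```
f(n)   { if ⋆ then (if prob(1/2) then f(n+1); f(n+1) fi) else g(n,s0) fi }
g(n,s) { while n ≥ 2 do s := next(s, n mod 2); n := ⌊n/2⌋ od;
         if s is accepting then f(1); f(1) fi }
```

After finitely many steps, each call of `f` is replaced by two calls of `f` or by none. If no word is accepted with probability above $\frac12$, the number of pending calls is a nonnegative supermartingale under every scheduler. It changes by $\pm1$ until it reaches zero, so it reaches zero almost surely.

Otherwise, let $w$ be accepted with probability $p>\frac12$. Let $n_w$ be the number on which `g` reads $w$. Take the first branch exactly when $n<n_w$. Each call `f(1)` then leads to one call of `g` on average, and so to $2p>1$ new calls `f(1)`. This supercritical process survives with positive probability. ∎

## 7. Conclusion and Future Work

For one-variable recursive probabilistic programs with a fixed base and no nondeterminism, both termination questions are decidable, and expected times can be compared exactly. Several problems remain. We have no complexity bound. We do not know whether multiplication and division can be allowed together, or division by two independent bases. We also leave open bounded termination under demonic choice.

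## Appendix A. Details for Section 2

**Translation of programs.** Choose a common multiple $\lambda\ge2$ of the moduli that exceeds the absolute value of every constant, sample and finite-range value. Exactly one of $n$ and $-1-n$ is nonnegative. Write it as $\lambda m+s$ with $0\le s<\lambda$. The level is $m$, and $L=1$. The state holds the label, the finite-range variables, $s$, and whether $n\ge0$. At high vertices:

- Guards depend only on the state, and sampling is a choice.
- Addition is a shift.
- Negation replaces $n$ by $-1-n$, which keeps the level, and then adds 1.
- Division is a division rule, by refinement and the identity $\lfloor n/k\rfloor=-1-\lfloor(-1-n)/k\rfloor$.
- A constant is loaded by shifting down to level 0 and changing the state there.
- A call is a fork. One child evaluates the argument and runs the callee, and the other runs the continuation.
- Terminal labels stop.

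At level 0 the state determines $n$, so all rules are given explicitly.

Mark the first node of each statement. Each statement creates finitely many unmarked nodes. So $T$ is the number of marked nodes, and it is finite iff the tree is finite. Definable sets become ultimately periodic sets.

**Proof of Lemma 1.** We use two observations.

- (O1) A control edge can always be followed backwards, from level $n$ to level $n-c$ or $kn+r$, provided the resulting level is at least $L$.
- (O2) Suppose a path of high vertices contains $j$ divisions. Raising its first level by $k^jd$, where $d\ge0$, gives a path with the same control edges whose last level is raised by $d$.

(a) Raise $L$ so that the high part of $X$ has a period $\pi$. Put $\lambda=\pi\cdot|Q|!$ and $M=2L+2|Q|$. We claim that if $(q,n)$ is reachable and $n\ge M$, then $(q,n+\lambda)$ is reachable.

Take a witnessing path. If all its vertices are high, apply (O2). Otherwise its maximal high suffix starts at level $L$. Consider the maximal additive stretch of that suffix which ends at its first vertex of level $M$. The stretch starts at level at most $M/2$. Among its first visits to the levels $M-|Q|,\dots,M$, two have the same state. They enclose a closed additive walk of effect $d\in[1,|Q|]$. Insert $\lambda k^j/d$ further copies of this walk, where $j$ is the number of later divisions. By (O2), this proves the claim.

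Now enumerate the reachable vertices and add them to $X$, closing those of level at least $M$ under addition of $\lambda$. Stop when the resulting set is closed under edges, which is decidable. This happens eventually, because there are finitely many states and residues.

(b) Raise $L$ so that $y$ is low. Suppose $(q,n)\in\mathrm{Pre}^*(y)$ and $n\ge k^{|Q|+1}L$. The maximal high prefix of a witnessing path ends below level $kL$. Read this prefix backwards. Each step multiplies "level plus one" by at most $k$, so the level sets more than $|Q|$ records. Two records share a state, which gives a subpath from some $(p,m+d)$ to $(p,m)$ with $d>0$.

By (O2), we can prepend any number of raised copies of this subpath and raise the earlier part of the path to match. Hence $\mathrm{Pre}^*(y)$ has infinitely many vertices with state $q$. Whether such a vertex $(q,n)$ exists is decidable by (a).

(c) Again let $y$ be low. Call $q$ *pumping* if it lies on a closed additive walk of some effect $d\ne0$. Then $(q,n)$ reaches $(q,n+d)$ for large $n$, so membership in $\mathrm{Pre}^*(y)$ is eventually monotone on each residue class modulo $|d|$. The set $Y$ of low or pumping vertices of $\mathrm{Pre}^*(y)$ is therefore ultimately periodic.

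A vertex $(q,n)$ is in $\mathrm{Pre}^*(y)$ iff it reaches $Y$ through high, non-pumping vertices. On such a path, each additive stretch changes the level by at most $|Q|$. After $i$ divisions, the level thus differs from $\lfloor n/k^i\rfloor$ by at most $2|Q|+2$. An automaton reading $n$ from its least significant digit can guess the path and store this difference. Being high and belonging to $Y$ are regular conditions on the unread digits. So an alternating finite automaton recognizes $\mathrm{Pre}^*(y)$. ∎

## Appendix B. Details for Section 4.1

**Effective properties.** Mahler series include the rational functions. They are effectively closed under $\overline{\mathbb Q}(z)$-linear combinations, differentiation and $z\mapsto z^k$. In each case one appends the new series to a Mahler vector. Likewise, suppose $\Phi$ has computable algebraic coefficients and $\Phi(z)=C(z)\Phi(z^k)+h(z)$, where $C$ is rational and the entries of $h$ are Mahler series. Then the entries of $\Phi$ are Mahler series.

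Write a Mahler vector as a Laurent polynomial plus $z^N\Psi(z)$, where $\Psi$ is a power series. Then

$$\Psi(z)=z^{(k-1)N}\mathcal A(z)\Psi(z^k)+r(z),$$

with $r$ rational and regular at 0. For large $N$, the matrix factor has norm at most $\frac12$ on a computable disc around 0. Iteration gives convergence there, with computable error bounds.

Iterating the original system continues $\Phi$ meromorphically to $|z|<1$. In each smaller closed disc, it gives a computable finite set of algebraic points containing all poles, with bounds on their orders. It also expresses each Laurent coefficient at an algebraic $\alpha\ne0$ as a $\overline{\mathbb Q}$-linear combination of values of Mahler series at $\alpha^{k^j}$, for any large $j$.

**Cited results.** For a tuple $z=(z_1,\dots,z_t)$, write $z^\kappa=(z_1^\kappa,\dots,z_t^\kappa)$.

- **(AF)** [14, Corollary 2.5 and Theorem 4.6]. Let $\kappa\ge2$. Let $f$ be a vector of convergent power series in $z$ over $\overline{\mathbb Q}$ with $f(z)=\mathcal A(z)f(z^\kappa)$, where $\mathcal A$ is invertible over $\overline{\mathbb Q}(z)$. Let $\beta$ have multiplicatively independent algebraic coordinates with $0<|\beta_i|<1$. Suppose $f$ converges at $\beta$, and $\mathcal A$ is defined and invertible at every $\beta^{\kappa^j}$. Then $\operatorname{trdeg}_{\overline{\mathbb Q}}f(\beta)=\operatorname{trdeg}_{\overline{\mathbb Q}(z)}f(z)$. Moreover, the points $\beta^{\kappa^j}$ are Zariski dense [19].
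- **(LP)** [20, Lemma 3]. Algebraic numbers $\alpha_1,\dots,\alpha_s$ with $0<|\alpha_i|<1$ can be written as $\alpha_i=\zeta_i\mu_i(\beta)$. Here the $\zeta_i$ are roots of unity, the $\mu_i$ are monomials with nonnegative exponents, and $\beta$ has multiplicatively independent algebraic coordinates of modulus below 1.

A representation as in (LP) can be found by search, since multiplicative independence is decidable [21].

**Proof of Proposition 1.** Elements of $\mathbb F$ can be approximated numerically, so it suffices to semidecide vanishing. After clearing denominators, we must test a polynomial in $\Phi(\alpha_1),\dots,\Phi(\alpha_s)$ for a single Mahler vector $\Phi$. We may replace all $\alpha_i$ by $\alpha_i^{k^j}$ for arbitrarily large $j$.

*Step 1: Reduction to one point.* This follows [22, Remark 8.3]. If $\mathcal A$ is singular, a left kernel vector expresses one entry of $\Phi$ through the others over $\overline{\mathbb Q}(z)$. Eliminating that entry gives a smaller system. So we may assume that $\mathcal A$ is invertible. After multiplying by a power of $z$, we may also assume that $\Phi$ is a power series.

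Apply (LP). Take $j$ so large that the $\zeta_i$ have order prime to $k$, and that the $\alpha_i$ lie in a punctured disc where $\Phi$ converges and $\mathcal A$ is defined and invertible. Choose a power $\kappa>1$ of $k$ with $\zeta_i^\kappa=\zeta_i$ for all $i$. Then $f(z)=(\Phi(\zeta_i\mu_i(z)))_i$ satisfies the hypotheses of (AF). The question becomes whether $P(f(\beta))=0$ for a given polynomial $P$.

Put $\beta_j=\beta^{\kappa^j}$. The system gives polynomials $P_j$ with $P(f(\beta))=P_j(f(\beta_j))$.

*Step 2: Witnesses of vanishing.* Let $I=\{H\in\overline{\mathbb Q}[z,X]:H(z,f(z))=0\}$. We claim that $P(f(\beta))=0$ iff there are $j\ge0$, $e\ge1$, $S\in\overline{\mathbb Q}[X]$ and $H\in I$ with

$$S(f(\beta_j))\ne0\quad\text{and}\quad H(\beta_j,X)=(S(X)P_j(X))^e .$$

Sufficiency is immediate. For necessity, let $d=\operatorname{trdeg}_{\overline{\mathbb Q}(z)}f$. The variety of the prime ideal $I$ has dimension $t+d$ and projects dominantly onto $z$-space. So its fibres over a dense open set have dimension at most $d$. Choose $\beta_j$ in that set.

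The point $f(\beta_j)$ lies in the fibre and has transcendence degree $d$, by (AF). Its Zariski closure over $\overline{\mathbb Q}$ is therefore an irreducible component $Z$ of the fibre, and $P_j$ vanishes on $Z$. Choose $S$ vanishing on all other components but not on $Z$. Then $S(f(\beta_j))\ne0$, and $SP_j$ vanishes on the whole fibre. The Nullstellensatz gives $e$ and $H$.

*Step 3: The ideal $I$ is recursively enumerable.* Given $H$, let $\Psi$ list the monomials in $f$ of degree at most $\deg H$. Then $\Psi(z)=\mathcal A'(z)\Psi(z^\kappa)$ for a computable invertible $\mathcal A'$, and $H(z,f)=w\Psi$ for a polynomial row vector $w$. Let $\operatorname{ord}$ denote the least total degree occurring in a series or vector of series. Search for polynomial matrices $V,C$ and a polynomial $c\ne0$ such that $w$ is a row of $V$ and

$$cV\mathcal A'=C\cdot V(z^\kappa),\qquad\operatorname{ord}(V\Psi)>\operatorname{ord}c .$$

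Both conditions are decidable.

If they hold, then $Y=V\Psi$ satisfies $cY(z)=CY(z^\kappa)$. A nonzero $Y$ would satisfy $\operatorname{ord}c\ge(\kappa-1)\operatorname{ord}Y$, which is impossible. So $H\in I$.

Conversely, suppose $H\in I$. Let the rows of $V$ include $w$ and span all $\overline{\mathbb Q}(z)$-linear relations of $\Psi$. The rows of $V(z^\kappa)\mathcal A'^{-1}$ are also relations, and they have the same rank. They therefore span the same space, which gives $c$ and $C$.

Thus the witnesses of Step 2 can be enumerated. ∎

**$\mathbb F$-series.** An *$\mathbb F$-series* is an $\mathbb F$-linear combination of Mahler series. By Proposition 1, we can locate its poles in any closed subdisc of the open unit disc, and compute its Laurent coefficients at algebraic points there.

Suppose its coefficients are nonnegative and $x\in(0,1)$ is algebraic. By Pringsheim's theorem, it converges at $x$ iff it has no pole in $(0,x]$. This is decidable, and in that case we can find a larger point of convergence. For rational functions over $\mathbb F$ with algebraic poles, the same test works for every algebraic $x>0$.

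## Appendix C. Details for Section 4.2

Let $b$ be a finitely supported, nonnegative function on the high vertices. Consider the least solution $R$ in $[0,\infty]$ of

$$R(n)=\sum_cA_cR(n+c)+B_{n\bmod k}R(\lfloor n/k\rfloor)+b(n)\qquad(n\ge L),\tag{1}$$

where $R(n)=(R_q(n))_{q\in Q}$ and $R(n)=0$ for $n<L$. We abbreviate (1) as $R=PR+b$. The value $R(v)$ sums, over high paths from $v$, the path weight times the value of $b$ at the endpoint.

**Proposition 3.** If $b$ is algebraic, it is decidable whether $R$ is finite everywhere. If so, each $\hat R_q$ is computable as an $\mathbb F$-series.

**Proof of Theorem 1 from Proposition 3.** Trim to $X$. If $y$ is discarded, all the sums are zero. Otherwise raise $L$ so that $y$ is low, and so is $x$ if $X=\{x\}$.

For each low $e$ that reaches $y$, let $R^e$ be the least solution of (1) in which $b$ gives the weights of the edges into $e$. If some $R^e(v)$ is infinite, then $G(x,y)=\infty$ for an $x\in X$ that reaches $v$.

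Otherwise, the paths between these low vertices with no intermediate low vertex have total weights in $\mathbb F$. Kleene's elimination gives every $G(e,y)$. For high $v$ we have $G(v,y)=\sum_eR^e(v)G(e,y)$. Since every vertex is reachable from $X$, the function $G(\cdot,y)$ is finite on $X$ iff all $G(e,y)$ are finite. ∎

### C.1 Normal Form

We use the standard factorization for quasi-birth-death processes [23]. Let $N$ be the matrix of total weights of additive paths from a high level to itself that never go below it. It is the least solution in $[0,\infty]$ of

$$N=I+A_0N+A_1NA_{-1}N .$$

Its entries are algebraic or infinite, and they are computable in the theory of the reals. If $N(p,q)=\infty$ and $R_q(n)>0$, then appending one fixed path shows that $R_p(n)=\infty$.

Suppose $N$ is finite, and put $D=NA_{-1}$ and $U=A_1N$. Consider a high additive path from level $n$ to level $m$ with minimum level $j$. Cut it at its first visits to $n-1,\dots,j$ and its last visits to $j,\dots,m$. This shows that such paths have total weight $D^{n-j}NU^{m-j}$. Hence $R$ is the first component of the least solution of

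$$S(n)=US(n+1)+B_{n\bmod k}R(\lfloor n/k\rfloor)+b(n),\qquad R(n)=DR(n-1)+NS(n).$$

Also $S\le R$, because $N\ge I$.

Substituting the first equation into the second gives a system of the form (1) on two copies of $Q$, which we call the *normal system*. It has $A_0=0$. Each of its additive components $C$ is either *ascending* (all effects are $+1$) or *descending* (all effects are $-1$). We write $\rho_C$ for the Perron root of the matrix of additive edges in $C$.

For the rest of this appendix, $K$ is an SCC of a normal system, and all matrices and $P$ are restricted to $K$. Put

$$\Pi_j=A_{-1}+A_1+k^j\sum_rB_r .$$

If $R\ge PR$ on $K$, then infinite support and infinite moments propagate backwards along edges. So each of these properties holds at all states of $K$ or at none.

### C.2 Dividing Components

Throughout this subsection $K$ is dividing.

**Lemma 2.** Let $R\ge PR$ be nonnegative with infinite support. If $\rho(\Pi_j)\ge1$, then the $j$-th moment of $R$ is infinite.

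*Proof.* We may assume that the tails $t(m)=\sum_{n\ge m}R(n)$ are finite. They are positive. For $m\ge L$ and $m'=\max(L,\lceil m/k\rceil)$,

$$t(m)\ge(A_{-1}+A_1)\,t(m+1)+\sum_rB_r\,t(m').$$

Let $v>0$ be a right Perron vector of $\Pi_j$. Run a Markov chain on $K$ that takes each edge $p\to q$ with probability equal to its contribution to $\Pi_j(p,q)$, multiplied by $v_q/(\rho(\Pi_j)v_p)$. Carry a number $m$, which becomes $m+1$ on additive edges and $m'$ on division edges. If $i$ counts the divisions so far, the inequality shows that $k^{-ji}t_q(m)/v_q$ is a nonnegative supermartingale.

Start at $(p,m)$ and stop after $\ell=\lceil\log_km\rceil$ divisions. The expected waiting time for a division is at most some constant $a$. So the values $m_i$ after successive divisions satisfy

$$\mathbb E\,m_i\le(\mathbb E\,m_{i-1}+a)/k+L+1 .$$

Hence $\mathbb E\,m_\ell\le M_0/2$ for an integer $M_0$ independent of $m$. Optional stopping and Markov's inequality give

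$$t_p(m)/v_p\ge\tfrac12k^{-j\ell}\min_qt_q(M_0)/v_q .$$

Thus $m^jt_p(m)$ is bounded away from zero. A finite $j$-th moment would force it to tend to zero. ∎

Suppose $\rho_C<1$ for all ascending $C\subseteq K$. Let $\nu_q$ be the maximum of $\rho_C^{k^j}$ over all ascending $C\subseteq K$ and all walks in $K$ from $C$ to $q$, where $j$ is the number of divisions on the walk. If $K$ has no ascending component, put $\nu_q=0$. The function $\nu$ is computable and constant on additive components.

We call $K$ *tame* if $\rho_C<1$ for all ascending $C\subseteq K$, and $\rho_C\nu_q<1$ for all descending $C\subseteq K$ and $q\in C$. Tameness is decidable.

**Lemma 3.** Let $R$ and $g$ be nonnegative with $R\ge PR+g$. If $R$ is finite and has infinite support, then $K$ is tame and $\hat g_q(\nu_q)<\infty$ for all $q\in K$.

*Proof.* If $\hat R_p(x)<\infty$, the inequality gives three conclusions:

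- $\hat g_p(x)<\infty$;
- $\hat R_q(x)<\infty$ for each additive edge $p\to q$;
- $\hat R_q(x^k)<\infty$ for each division edge $p\to q$.

Let $C$ be ascending, with left Perron vector $u$. An *exit* of $C$ is an edge of $K$ that starts in $C$ and is not an additive edge inside $C$. Since $K$ is dividing, $C$ has an exit. Let $g'$ be $g$ plus the contributions of the exits. Iterating the inequality on $C$ gives

$$\infty>uR_C(L)\ge\sum_{i\ge0}\rho_C^i\,u\,g'_C(L+i).$$

So with $x=\rho_C$, the first conclusion holds on $C$, and the other two hold along all exits.

If $\rho_C\ge1$, this gives $\hat R_q(1)<\infty$ for some $q$, while $\rho(\Pi_0)\ge\rho_C\ge1$. That contradicts Lemma 2. Hence $\rho_C<1$.

The remaining claims are trivial if $\nu=0$. Otherwise, follow a walk that realizes $\nu_q$. We obtain $\hat g_q(\nu_q)<\infty$, and also $\hat R_q(\nu_q)<\infty$ if the walk uses an exit. It does use one when $q$ lies in a descending component $C'$. With $u'$ a left Perron vector of $C'$, we have $u'R_{C'}(n)\ge\rho_{C'}u'R_{C'}(n-1)$, and this sequence is not identically zero. Therefore $\rho_{C'}\nu_q<1$. ∎

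**Lemma 4.** Let $K$ be tame, and let algebraic numbers $r_q>\nu_q$ be given. One can compute $M\ge L$, $\theta<1$, and algebraic weights $\omega(q,n)=c_q\tau_q^n$ with $c_q>0$ and $0<\tau_q<\min(1,r_q)$, such that

$$\sum_v\omega(v)P(v,v')\le\theta\,\omega(v')\quad\text{for all }v'\text{ of level at least }M.\tag{2}$$

*Proof.* Put $\tau_q=\nu_q^s$ for a rational $s<1$ close to 1. If $\nu=0$, take a small constant $\tau$ instead. Then $\tau_q<\min(1,r_q)$, and:

- $\tau_q\ge\tau_p$ on additive edges $p\to q$, and $\tau_q\ge\tau_p^k$ on division edges $p\to q$;
- $\rho_C<\tau$ on ascending components, and $\rho_C\tau<1$ on descending components.

At level $m$, condition (2) reads $cH_m\le\theta c$, where

$$H_m(p,q)=\tau_q^{-m}\Big(\tau_p^{m+1}A_{-1}(p,q)+\tau_p^{m-1}A_1(p,q)+\sum_r\tau_p^{km+r}B_r(p,q)\Big).$$

The matrices $H_m$ decrease to a limit $H$, which keeps only the edges with equality in the first item. Along these edges $\tau$ never increases, and it strictly decreases at divisions. So all cycles of $H$ are additive. Its irreducible blocks have spectral radii $\rho_C/\tau$ or $\rho_C\tau$, whence $\rho(H)<1$.

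Search for $M>L$ with $\rho(H_M)<1$, and put $c=\mathbf 1(I-H_M)^{-1}$. Then $cH_M=c-\mathbf 1\le\theta c$ for some $\theta<1$. ∎

By (2), the restriction of $P$ to levels at least $M$ is a contraction for the norm $\sum_v\omega(v)|Y(v)|$. We call this space $\ell^1(\omega)$. It contains the constant function 1. In particular, the paths from any vertex that stay in $K\times[M,\infty)$ have finite total weight.

### C.3 Proof of Proposition 3

Using Lemma 1, delete the states with $R_q\equiv0$. If $N$ now has an infinite entry, then $R$ is not finite. Otherwise pass to the normal system and process its SCCs from the bottom up, stopping if an infinite value is found. For each processed state $q$ we maintain three properties.

- **(I1)** $\hat R_q$ is known as an $\mathbb F$-series.
- **(I2)** Either $\hat R_q$ is known as a rational function with algebraic poles, or some moment of $R_q$ is known to be infinite.
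- **(I3)** For each $j$ we can decide whether the $j$-th moment of $R_q$ is finite. If it is, we can compute $\sum_nw(n)R_q(n)\in\mathbb F$ for every quasi-polynomial $w$ of degree at most $j$.

For rational series, (I3) follows from the pole test and from derivatives at roots of unity.

On the next SCC $K$, the function $R$ is the least solution of $R=PR+g$, where $g$ collects $b$ and the edges leaving $K$. Up to a polynomial, $\hat g$ is a nonnegative combination of known series $z^{\pm1}\hat R_q(z)$ and $z^r\hat R_q(z^k)$. So $g$ inherits (I1)–(I3).

**Case 1: $R$ has finite support on $K$.** Lemma 1(b) detects this and bounds the support. We solve a finite system. If its solution is finite, then $\hat R$ is a polynomial.

From now on the support is infinite.

**Case 2: $K$ is not dividing.** If $K$ is descending or has no edge, then $\hat R=(I-zA_{-1})^{-1}\hat g$.

If $K$ is ascending, then $R(n)=\sum_iA_1^ig(n+i)$. Multiplying by a left Perron vector shows that $R$ is finite iff $\hat g(\rho_K)$ is finite. In that case

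$$(I-z^{-1}A_1)\hat R=\hat g-z^{L-1}A_1R(L).$$

It remains to decide convergence and to evaluate $R(L)$. For large $i$, the entries of $A_1^i$ are sums of terms $\pi(i)\alpha^i$, with $\pi$ a polynomial and $|\alpha|\le\rho_K$. If $|\alpha|=\rho_K$, then $\pi$ is constant and $\alpha/\rho_K$ is a root of unity.

- If $\rho_K<1$, use the pole test and derivatives of $\hat g$ at the points $\alpha$.
- If $\rho_K=1$, use (I3) with $j=0$ for convergence and for the terms with $|\alpha|=1$. Use derivatives for the other terms.
- If $\rho_K>1$, an infinite moment of $g$ forces divergence. Otherwise $\hat g$ is rational by (I2), and we use the pole test and derivatives.

Throughout Case 2, a rational $\hat g$ gives a rational $\hat R$, and an infinite moment of $g$ gives one of $R$. So (I1) and (I2) hold.

**Case 3: $K$ is dividing.** Test the conclusions of Lemma 3. If one fails, then $R$ is not finite. Otherwise apply Lemma 4, with $r_q$ a point of convergence of $\hat g_q$. Then $g\in\ell^1(\omega)$. Put

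$$E(z)=I-zA_{-1}-z^{-1}A_1,\qquad B(z)=\sum_rz^rB_r .$$

The matrix $E$ is block triangular, and its diagonal blocks are invertible over $\overline{\mathbb Q}(z)$. Let $a\ge0$ bound the pole order of $E^{-1}$ at 0, and increase $M$ so that $M>2a+1$.

Let $h\in\ell^1(\omega)$ be nonnegative and supported on levels at least $M$, with $\hat h$ a vector of $\mathbb F$-series. Consider $Y=PY+h$ on those levels, with $Y=0$ below them. Its least nonnegative solution is also its unique solution in $\ell^1(\omega)$. With $s=Y(M)$, it satisfies

$$E(z)\hat Y(z)=B(z)\hat Y(z^k)+\hat h(z)-z^{M-1}A_1s.\tag{3}$$

We determine $s$ by the kernel method. The map $F\mapsto E^{-1}B\,F(z^k)$ strictly raises the order of nonzero Laurent series of order at least $M-1-a$. So for every complex vector $s$, equation (3) has a unique solution $F_s$ of at least that order. This solution is affine in $s$. Its constant part and the coefficients of the $s_q$ are computable $\mathbb F$-series. To see this, split $\hat h$ into multiples of Mahler series of order at least $M$, and apply the closure properties of Appendix B.

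Impose two conditions:

- (i) $F_s=sz^M+O(z^{M+1})$;
- (ii) for each $q$, the $q$-th entry of $F_s$ has no pole in $0<|z|\le\tau_q$.

These amount to finitely many affine equations in $s$, with computable coefficients in $\mathbb F$. The true solution satisfies them, since $\hat Y_q$ is bounded on $|z|\le\tau_q$. Conversely, (i) and (3) imply that the coefficients of $F_s$ solve the recurrence, and (ii) places them in $\ell^1(\omega)$. So the equations have exactly one solution. Gaussian elimination in $\mathbb F$ gives $s$, and hence $\hat Y$.

Apply this to the part of $g$ on levels at least $M$, obtaining $Y^g$. For each $y\in K\times[L,M)$, apply it to the weights of the edges from those levels into $y$, obtaining $Y^y$. On levels at least $M$,

$$R=Y^g+\sum_yR(y)\,Y^y .$$

Substitute this into the equations at the levels in $[L,M)$. We obtain a finite nonnegative system over $\mathbb F$ whose least solution is $(R(y))_y$. Solving it decides finiteness and gives (I1). Since $\rho(\Pi_j)\to\infty$, Lemma 2 gives (I2).

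**Moments.** It remains to prove (I3) in Cases 2 and 3. An ascending $K$ with $\rho_K>1$ has a rational $\hat R$, so it needs no further argument.

Suppose $K$ is ascending with $\rho_K=1$. For a row vector $w$ of quasi-polynomials,

$$\sum_nw(n)R(n)=\sum_m\Big(\sum_{n=L}^mw(n)A_1^{m-n}\Big)g(m).$$

Take $w(n)=n^ju$, with $u$ a left Perron vector. This shows that the $j$-th moment of $R$ is finite iff the $(j+1)$-st moment of $g$ is finite. For general $w$ of degree at most $j$, the inner sum is eventually a quasi-polynomial of degree at most $j+1$ plus terms $\pi(m)\alpha^m$ with $|\alpha|<1$. So the right side is computable.

In all remaining cases, we claim that the $j$-th moment of $R$ is finite iff that of $g$ is finite and $\rho(\Pi_j)<1$.

For necessity, note that $R\ge g$. The spectral condition follows from Lemma 2 if $K$ is dividing, and from $uR(n)\ge\rho_KuR(n-1)$ if $K$ is descending. It is automatic otherwise.

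For sufficiency, choose a row vector $u>0$ with $u\Pi_j<u$. Then $\omega(q,n)=u_qn^j$ satisfies (2) for some $\theta<1$ and large $M$. On levels at least $M$, the source term is $g$ plus a finitely supported function. Hence $R\in\ell^1(\omega)$.

To evaluate the sums, put

$$(wP)(m)=w(m+1)A_{-1}+w(m-1)A_1+\sum_rw(km+r)B_r .$$

This map preserves the finite-dimensional space of quasi-polynomial row vectors with a given period and degree at most $j$. It has no nonzero fixed point there. Indeed, for a fixed point, let $u$ be the entrywise maximum modulus of its periodic leading coefficient. Then $u\le u\Pi_j$, so $u=0$.

We can therefore solve $w=w'-w'P$ in that space. Summing $R=PR+g$ against $w'$, with all sums absolutely convergent, gives

$$\sum_{n\ge L}w(n)R(n)=\sum_{n\ge L}w'(n)g(n)-w'(L-1)A_1R(L).$$

The right side is computable in $\mathbb F$, which proves (I3). ∎

## Appendix D. Details for Section 5

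Trim the branching system to $X$. Every vertex now occurs with positive probability in the tree of some $x\in X$. We say that the system *survives* if some vertex has an infinite tree with positive probability. We must decide survival. A *ray* is an infinite branch of the tree.

We use Sevastyanov's criterion [24, Chapter II]. Consider a branching process with finitely many types and almost surely finite offspring. It dies out from every type iff each SCC $J$ of its mean matrix that contains an edge satisfies two conditions:

- the mean matrix on $J$ is finite and has spectral radius at most 1;
- $J$ is not *singular*, where singular means that each type in $J$ almost surely has exactly one child in $J$.

The case of infinite means follows from the finite case by truncation.

The first lemma is a multitype form of the barrier criterion of [25]. Its proof sums a function over pending nodes, as [1] does over the stack.

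**Lemma 5.** Let $C$ be an additive component. It is decidable whether some high vertex has, with positive probability, a ray of high vertices using only additive edges of $C$.

*Proof.* Prune all children that are low or are not reached by an additive edge of $C$.

Suppose first that $C$ has no cycle of positive effect. Let $\varphi(q)$ be the greatest effect of an additive walk in $C$ starting at $q$. Along a ray, the integer $n+\varphi(q)$ is nonincreasing, hence eventually constant. Keep only the edges that preserve it. From a large level, the resulting process stays high and is a branching process with type set $C$. Sevastyanov's criterion decides its survival.

Now let $C$ have a cycle of positive effect. Suppose every state almost surely has exactly one child in $C$. Then the level is a random walk driven by a finite irreducible chain, and the positive cycle makes it nondegenerate. Such a walk stays bounded below with positive probability iff its stationary mean step is positive.

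In the remaining case, let $A(z)=\sum_cz^cA_c$, restricted to $C$. We claim that a ray exists with positive probability iff $\rho(A(z))>1$ for all $z\ge1$. This condition is decidable in the theory of the reals.

*Suppose the condition holds.* Fix a state $p$ on a positive cycle, and put $m_t(z)=A(z)^t(p,p)$. Then $m_{st}\ge m_t^s$. Every $z\ge1$ has a neighbourhood on which some $m_t$ exceeds 1. The positive cycle gives an $m_t$ that exceeds 2 for all large $z$. By compactness, a single $t$ has $\inf_{z\ge1}m_t(z)>1$.

Sum the coefficients of $m_t(z)^s$ with nonnegative exponent. By Chernoff's theorem [26], the $s$-th root of this sum tends to that infimum. So the sum exceeds 1 for some $s$. Consider the descendants after $st$ generations that have state $p$ and have not lost level. They form a supercritical branching process. Started at level $L+st$, it meets only high vertices.

*Suppose the condition fails.* Choose $z\ge1$ and $v>0$ with $A(z)v\le v$, and put $h(q,n)=v_qz^n$. Expand the pruned tree one node at a time, in breadth-first order. The sum of $h$ over the unexpanded nodes is a nonnegative supermartingale, so it converges. Each of its changes is $z^n$ times one of finitely many numbers, so the sum is eventually constant.

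From then on, no expanded node is childless. The number of unexpanded nodes is bounded, because $h\ge\min_qv_q$. So eventually every expanded node has exactly one child.

If the tree is infinite, some states are expanded infinitely often, and almost surely each outcome of each such state occurs infinitely often. These states are closed under the edges of $C$, so they make up all of $C$. Then every outcome has exactly one child in $C$, which is the case already treated. Hence the pruned tree is almost surely finite. ∎

**Lemma 6.** Let $K$ be a dividing SCC of the control graph. One can either conclude that the system survives, or compute $M$ such that almost surely no ray stays in $K\times[M,\infty)$ and divides infinitely often.

*Proof.* Suppose $K$ has no additive cycle of positive effect. Then the levels at successive divisions satisfy $n'<n/2+|Q|$, and $M=\max(L,2|Q|)$ suffices.

Otherwise restrict all matrices to $K$, and form $N$ and the normal system. Their matrices do not depend on the threshold. We claim that if the system does not survive, then $N$ is finite and every dividing SCC of this normal system is tame.

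To prove the claim, work in the subgraph on $K\times[L,\infty)$. Let $p$ lie on a simple additive cycle of effect $d>0$. Put

$$L_1=L+5|Q|,\qquad L'=L_1+|Q|,\qquad Z=\{p\}\times[L_1,L_1+d).$$

Every vertex of level at least $L'$ is reachable from $Z$. Indeed, by (O1) we can go backwards along a simple control path to state $p$, and then backwards around the cycle until we enter $Z$.

Choose $x\in Z$ that reaches every element of $Z$ from which it is reachable. Let $R(v)$ be the total weight of paths from $v$ that end at their first visit to $x$.

*$R$ has infinite support.* There is a closed control walk through $p$, of length at most $2|Q|$, that contains a division. Following it backwards from a level $n\ge L_1$ leads to a level of at least $2(n-2|Q|)>n$. This can be repeated forever, starting from $x$.

*$R$ is finite on levels at least $L'$.* Let $v$ have such a level, with $R(v)>0$. Some element of $Z$ reaches $v$, and hence $x$. By the choice of $x$, it follows that $x$ reaches $v$. Let $a>0$ be the weight of a shortest path from $x$ to $v$. The first returns to $x$ form a single-type branching process with mean at least $aR(v)$. Since the system does not survive, $aR(v)\le1$.

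Thus $R$ is a finite least solution of (1) with threshold $L'$ and a finitely supported $b$. It has infinite support at every state. By Appendix C.1, $N$ is finite and the normal system has a finite solution $(R,S)$. Each of its dividing SCCs contains the target of a division, which is a state of the $R$-copy. Lemma 3 proves the claim.

We test the conclusion of the claim. If it fails, the system survives. If it holds, take $M$ from Lemma 4, large enough for all dividing SCCs of the normal system.

Consider a ray in $K\times[M,\infty)$ with infinitely many divisions. Cut each additive stretch as in Appendix C.1. This maps the ray to an infinite path of the normal system with levels at least $M$, which eventually stays in one dividing SCC.

The original paths mapped to a finite normal path have total weight at most that of the normal path. Fix a node of the tree. Count its descendants whose paths map into that SCC, stay at levels at least $M$, and end with their $i$-th division. By the remark after Lemma 4, the expected count tends to zero as $i\to\infty$. There are countably many nodes, so almost surely no such ray exists. ∎

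**Proof of Theorem 3.** Apply Lemma 5 to all additive components and Lemma 6 to all dividing SCCs. Unless survival has been established, raise $L$ above all the resulting bounds $M$.

A ray that is eventually high either ends in one additive component, or divides infinitely often within one SCC. Both possibilities have been excluded. So almost surely every ray visits low vertices infinitely often.

Cut the tree of a low vertex at its first low proper descendants. By König's lemma, this *cut tree* is almost surely finite. Its low leaves define a branching process with finitely many types, which dies out from every type iff the system does not survive.

The means of this process are weights of paths with no intermediate low vertex. Theorem 1 computes them in $\mathbb F\cup\{\infty\}$, after each low vertex is split into a source and a sink. For a finite irreducible block $H$, we have $\rho(H)\le1$ iff some $v\ge\mathbf 1$ satisfies $Hv\le v$. This is linear feasibility over $\mathbb F\cap\mathbb R$, so it is decidable.

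It remains to deal with singularity of an SCC $J$. A *trap* is a nonempty set of vertices in which every outcome at every vertex has a child in the set. A trap implies survival. Run two searches in parallel:

1. Search for a finite cut tree of positive probability, rooted in $J$, whose number of leaves in $J$ differs from one.
2. Search for an automatic trap. Each candidate can be checked by [16].

If $J$ is not singular, the first search succeeds. Suppose $J$ is singular, and let $Z=\mathrm{Post}^*(x)\cap\mathrm{Pre}^*(x)$ for some $x\in J$. This set is automatic by Lemma 1. Every $v\in Z$ is expanded in some finite cut tree rooted in $J$, with a leaf in $J$ below $v$. If an outcome at $v$ had no child in $Z$, substituting it would give a cut tree with fewer leaves in $J$, contrary to singularity. So $Z$ is a trap, and the second search succeeds.

Thus for each $J$ we either prove survival or prove that $J$ is not singular. Sevastyanov's criterion completes the decision. ∎

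## Appendix E. Details for Section 6

**Proof of Theorem 4.** Translate the program as in Appendix A. Multiplication gives a rule with one child $(q',kn+r)$, where the state determines the digit $r\in\{0,\dots,k-1\}$.

After all edges are reversed and the threshold is raised, the graph of expected numbers of children is a counter graph. This remains true with the extra state used for Theorem 2. Reversal turns $G(x,y)$ into $G(y,x)$. So Theorem 1 computes every path sum, and in particular $\overline T(\mathfrak c)$.

For almost-sure termination, apply Lemma 1(b) to the reversed graph. We can then raise $L$ so that every state reachable at a high level is reachable at arbitrarily large levels. We consider only these states. High rules do not inspect the level, so survival through high vertices persists when the initial level increases. Lemma 5 therefore still deals with rays that are eventually high and additive.

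Let $K$ be an SCC containing a multiplication. Ignore levels and prune all children outside $K$. If this finite-type process dies out, almost surely no high ray stays in $K$. Otherwise the program fails to terminate almost surely, for one of two reasons.

- *The process is singular.* Let $j_t$ count the multiplications in the first $t$ steps of its irreducible Markov chain. Almost surely $j_t$ grows linearly, so $\Sigma=\sum_tk^{-j_t}$ is finite. From initial level $n$, the level at time $t$ is at least $k^{j_t}(n-\Sigma)$. For large $n$, it stays high with positive probability.
- *The process is supercritical.* Fix a state $p\in K$. For some $t$, the closed walks of length $t$ at $p$ that contain a multiplication have total weight above 1. From a level $n\ge L+2t$, they stay high and end at a level of at least $2(n-t)\ge n$. This gives a supercritical embedded process.

If no survival is detected, almost surely every ray visits low vertices infinitely often. The rest of the proof of Theorem 3 now applies to the reachable low vertices. It needs only computable path sums and automatic sets $\mathrm{Pre}^*(x)$ and $\mathrm{Post}^*(x)$, and both properties are preserved by reversal. ∎
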